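\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.00in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\to}}

\begin{document}

\title{A short proof of the likelihood asymptotics for the interval-valued GARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interval-valued GARCH (Int-GARCH) model of Sun, Lian, Lu, Loveland and Blackhurst describes a daily range of returns as a random interval. We give a short proof that its maximum likelihood estimator is consistent and asymptotically normal, for all model orders. The log-likelihood ratio is written, on the whole stable part of the parameter space, as a linear term minus a quadratic form that is uniformly positive definite in large samples. One inequality then gives consistency and the root-$T$ rate together, and completing the square gives the limit law. We show that the two conditions implicit in the original statement, an invertible information matrix and an interior parameter, cannot be dropped. Brief proofs of the stationarity conditions and the covariance formula are included.
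\end{abstract}

\section{Introduction}
The ARCH and GARCH models (\cite{Engle82}, \cite{Bollerslev86}) infer volatility from one return per day. Sun, Lian, Lu, Loveland and Blackhurst \cite{Sun19} replaced that return by the interval of all returns between two consecutive days, and called the resulting model Int-GARCH. They determined when it is mean stationary and, for orders $(1,1,1)$, when it is weakly stationary. Their theory culminates in Theorem 5 of \cite{Sun19}: if the scale process $h_t$ is stationary and ergodic with $\E(h_t^2)<\infty$, and the parameter space is compact, then the maximum likelihood estimator (MLE) is consistent and asymptotically normal. That theorem is the subject of this paper.

The argument in \cite{Sun19} checks conditions on the first three derivatives of the likelihood. It takes the gradient of $h_t$ to be the vector of regressors, which is valid only when the model contains no lagged $h_t$. It also concerns a root of the likelihood equation, which need not be the maximizer. Complete proofs for point-valued GARCH models (\cite{BHK03}, \cite{FZ04}, \cite{SM06}) have two stages. Consistency is proved first, by showing that the limiting likelihood has a unique maximum. The score is then expanded, which requires a Hessian that is dominated near the true parameter and a second treatment of the starting values, this time for derivatives. Straumann and Mikosch \cite{SM06} avoid third derivatives by means of the uniform ergodic theorem. Recent work such as \cite{FV26} keeps the two stages.

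We replace both stages by one identity. With $u=\sqrt T(\theta-\theta_0)$, the log-likelihood satisfies
\[
 \LL_T(\theta)-\LL_T(\theta_0)=u^\top S_T(\theta)-u^\top Q_T(\theta)u+R_T(\theta),
\]
where $S_T$ and $Q_T$ are explicit and $R_T$ is the bounded effect of the starting values. The vector $S_T$ is uniformly bounded in probability, and the limit of $Q_T(\theta)$ is positive definite even when $\theta$ is far from $\theta_0$. The left side is nonnegative at the MLE, so $u$ is bounded in probability there. Thus no preliminary consistency proof is needed, and no bounds on likelihood derivatives near $\theta_0$. We differentiate in $\theta$ at the single point $\theta_0$, and only in order to recognize the limiting matrix as the Fisher information.

Several ingredients are borrowed. Exact linearizations of a recursion in its parameters were used to prove local asymptotic normality by Kreiss \cite{Kreiss87} for ARMA models and by Drost and Klaassen \cite{DK97} for GARCH(1,1). Passing from a quadratic expansion to a rate and then completing the square follows Pollard \cite{Pollard85}, where consistency is assumed. The uniform ergodic theorem and the geometric forgetting of starting values are used as in \cite{SM06}. What we have not found in earlier work is the global use of the linearization, together with a second divided difference that stays bounded where the second derivative does not. The argument relies on the hypothesis $\E(h_t^2)<\infty$ of \cite{Sun19}. The point-valued results cited above need no such moment, and we do not claim to reprove them.

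Section \ref{sec:prelim} lists the tools. Sections \ref{sec:model} and \ref{sec:111} recall the model and the stationarity results of \cite{Sun19}, which we reprove from the classical series solution (compare \cite{Nelson90}, \cite{HT99}). The main theorem is stated in Section \ref{sec:mle}, and Section \ref{sec:conclude} concludes. All proofs are in the Appendix, the main one in Section \ref{sec:mainproof}.

\section{Preliminaries}\label{sec:prelim}
For random intervals $X,Y$ with centers $X^C,Y^C$ and radii $X^R,Y^R$, we use the conventions of \cite{Sun19}:
\[
 \E(X)=[\E X^C-\E X^R,\ \E X^C+\E X^R],\qquad
 \Cov(X,Y)=\Cov(X^C,Y^C)+\Cov(X^R,Y^R),
\]
and $\Var(X)=\Cov(X,X)$. A sequence of random intervals is weakly stationary if its means and covariances exist and are invariant under time shifts.

A fixed measurable function of the shifts of an i.i.d.\ sequence is stationary and ergodic. We quote two general theorems on stationary ergodic sequences $\{Y_t\}$.
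\begin{itemize}
\item \emph{Uniform ergodic theorem} (\cite{Rao62}; \cite[Theorem 2.7]{SM06}). If the $Y_t$ are continuous matrix-valued functions on a compact set $\Theta\subset\mathbb R^d$ and $\E\sup_\Theta|Y_t|<\infty$, then $\E Y_t(\theta)$ is continuous and $T^{-1}\sum_{t=1}^TY_t(\theta)$ converges to it uniformly, almost surely.
\item \emph{Martingale central limit theorem} (\cite{Billingsley61}, with the Cram\'er--Wold device). If the $Y_t$ are square-integrable vector martingale differences, then $T^{-1/2}\sum_{t=1}^TY_t\toD N(0,\E Y_tY_t^\top)$.
\end{itemize}

We also need an elementary bound for linear recursions. Let $0<\kappa<1$, $\sum_{i=1}^w|\gamma_i|\le1-\kappa$ and $\rho=(1-\kappa)^{1/(w+1)}$. If $d_t=\sum_{i=1}^w\gamma_id_{t-i}$, then a bound $|d_t|\le D\rho^t$ at $w$ consecutive times persists at all later times, because $(1-\kappa)\rho^{t-w}\le\rho^t$. In particular,
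\begin{equation}\label{filter}
 G(z)=1-\sum_{i=1}^w\gamma_iz^i\quad\text{satisfies}\quad
 \frac1{G(z)}=\sum_{j\ge0}c_jz^j,\qquad c_0=1,\quad |c_j|\le\rho^j .
\end{equation}
Each $c_j$ is a polynomial in the $\gamma_i$ with nonnegative coefficients. If $L$ is the lag operator, $G(L)$ is therefore invertible on integrable stationary sequences. The series $G(L)^{-1}Y_t=\sum_jc_jY_{t-j}$ converges almost surely, uniformly in the $\gamma_i$.

\section{The Int-GARCH Model}\label{sec:model}
\subsection{Model specification}
In the Int-GARCH$(p,q,w)$ model, $p,q\ge1$, $w\ge0$, one observes $r_t=[\lambda_t-\delta_t,\lambda_t+\delta_t]$, where
\begin{align}
 \lambda_t&=h_t\epsilon_t,\qquad \delta_t=h_t\eta_t,\qquad h_t>0,\label{model1}\\
 h_t&=\mu+\sum_{i=1}^p\alpha_i|\lambda_{t-i}|+\sum_{i=1}^q\beta_i\delta_{t-i}+\sum_{i=1}^w\gamma_ih_{t-i}.\label{model2}
\end{align}
The errors $\epsilon_t\sim N(0,1)$ and $\eta_t\sim\Gamma(k,1)$, $t\in\mathbb Z$, are mutually independent, and those from time $t$ onward are independent of $h_t$. We take $\mu>0$. The other coefficients are positive in \cite{Sun19}; here they may also vanish. Put $m=\max\{p,q,w\}$ and $\F_t=\sigma\{\epsilon_s,\eta_s:s\le t\}$.

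\subsection{Mean stationarity}
Let $x_{i,t}=\alpha_i|\epsilon_t|+\beta_i\eta_t+\gamma_i$, with absent coefficients read as zero, and let $C_1=\sum_{i=1}^m\E(x_{i,t})$. Equation (\ref{model2}) becomes $h_t=\mu+\sum_ix_{i,t-i}h_{t-i}$. Starting it in the infinite past gives the possibly infinite solution
\begin{equation}\label{series}
 h_t=\mu\sum_{n\ge0}\ \sum_{1\le i_1,\dots,i_n\le m}\ \prod_{j=1}^nx_{i_j,\,t-i_1-\dots-i_j}.
\end{equation}
The next statement covers Theorems 1 and 2 of \cite{Sun19}.

\begin{theorem}\label{thm:mean}
The series (\ref{series}) has finite mean if and only if $C_1<1$. In that case $\E(h_t)=\mu/(1-C_1)$ and $\E(r_t)=[-k\E(h_t),k\E(h_t)]$. If a solution of (\ref{model1})--(\ref{model2}) has means that stay bounded as $t\to-\infty$, then $C_1<1$ and the solution is (\ref{series}). In particular, $h_t$ is $\F_{t-1}$-measurable and $\{(h_t,\epsilon_t,\eta_t)\}$ is stationary and ergodic.
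\end{theorem}

\section{Stationarity of Int-GARCH (1,1,1)}\label{sec:111}
For $p=q=w=1$ write $x_t=x_{1,t}$, so that
\[
 C_1=\E(x_t)=\alpha_1\sqrt{2/\pi}+\beta_1k+\gamma_1,\qquad
 C_2:=\E(x_t^2)=C_1^2+\alpha_1^2(1-2/\pi)+\beta_1^2k.
\]
The following covers Theorems 3 and 4 and Corollaries 1 and 2 of \cite{Sun19}. It is not used in the proof of the main theorem.

\begin{theorem}\label{thm:var}
For the Int-GARCH(1,1,1) process given by (\ref{series}), weak stationarity of $\{r_t\}$, finiteness of $\E(h_t^2)$, and $C_2<1$ are equivalent. When they hold,
\[
 \E(h_t^2)=\frac{\mu^2(1+C_1)}{(1-C_1)(1-C_2)},\qquad
 \Var(r_t)=(1+k+k^2)\E(h_t^2)-k^2(\E h_t)^2,
\]
and, for $s\ge1$,
\[
 \Cov(r_t,r_{t+s})=k\E(h_th_{t+s}\eta_t)-k^2(\E h_t)^2
 =k^2C_1^{s-1}\left[(C_1+\beta_1)\E(h_t^2)-C_1(\E h_t)^2\right].
\]
Division by $\Var(r_t)$ gives the auto-correlation function.
\end{theorem}

\section{Parameter Estimation}\label{sec:mle}
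\subsection{Consistency and asymptotic normality}
We return to general orders. As in Theorem 5 of \cite{Sun19}, $k$ is given. The parameter
$\theta=(\mu,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q,\gamma_1,\dots,\gamma_w)^\top$
ranges over a set $\Theta\subset(0,\infty)\times[0,\infty)^{p+q+w}$ containing the true value $\theta_0$. From now on $h_t$ without an argument is the true scale.

Let $\tilde h_t(\theta)$, $t\ge1$, be computed from the data by (\ref{model2}). The starting values for $|\lambda_t|,\delta_t,h_t$, $t\le0$, are fixed nonnegative continuous functions of $\theta$, possibly random. This allows zeros, the stationary means, or the actual past. The conditional log-likelihood is, apart from a constant,
\[
 \LL_T(\theta)=\sum_{t=1}^T\ell_t(\tilde h_t(\theta)),\qquad
 \ell_t(y)=-(k+1)\log y-\frac{\lambda_t^2}{2y^2}-\frac{\delta_t}{y},
\]
and $\hat\theta_T$ is any measurable maximizer of $\LL_T$ over $\Theta$. When $\sum\gamma_i<1$, write $G_\theta$ and $c_j(\theta)$ for the quantities in (\ref{filter}), and define the stationary versions
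\[
 h_t(\theta)=G_\theta(L)^{-1}\Big(\mu+\sum_i\alpha_i|\lambda_{t-i}|+\sum_i\beta_i\delta_{t-i}\Big),\qquad
 l_t(\theta)=\ell_t(h_t(\theta)).
\]
Then $h_t(\theta)\ge\mu$ and $h_t(\theta_0)=h_t$. The Fisher information is $I(\theta_0)=-\E[\nabla^2l_t(\theta_0)]$.

\begin{theorem}\label{thm:mle}
Let $\{h_t\}$ be strictly stationary and ergodic with $\E(h_t^2)<\infty$, let $\Theta$ be compact, and let $I(\theta_0)$ be invertible. Then:\\
(i) $\hat\theta_T\to\theta_0$ in probability, and indeed $\hat\theta_T-\theta_0=O_P(T^{-1/2})$;\\
(ii) if $\theta_0$ is an interior point of $\Theta$, then $\sqrt T(\hat\theta_T-\theta_0)\toD N(0,I^{-1}(\theta_0))$.
\end{theorem}

\subsection{The two implicit conditions}
Invertibility of $I(\theta_0)$ is presupposed by the statement in \cite{Sun19}, and an interior $\theta_0$ by its use of the likelihood equation. We now show that neither can be omitted. The first is an analogue of the usual coprimality condition (\cite{BHK03}, \cite{FZ04}). At $\theta_0$, put $A(z)=\sum\alpha_iz^i$, $B(z)=\sum\beta_iz^i$ and $G=G_{\theta_0}$.

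\begin{theorem}\label{thm:ident}
Let $\{h_t\}$ be as in Theorem \ref{thm:mle}, with all coordinates of $\theta_0$ positive. Then $I(\theta_0)$ is invertible if and only if $A$, $B$ and $G$ have no common complex root. This always holds when $\min\{p,q,w\}\le1$. If it fails, all parameters on a segment through $\theta_0$ generate the same process, so no estimator is consistent at all of them.
\end{theorem}

\begin{remark}
Failure does occur. Applying $1+cL$, $0<c<\gamma_1$, to an Int-GARCH(1,1,1) recursion represents the same process as an Int-GARCH(2,2,2) with the positive parameter $(\mu(1+c),\alpha_1,c\alpha_1,\beta_1,c\beta_1,\gamma_1-c,c\gamma_1)$.
\end{remark}

\begin{corollary}\label{cor:111}
In the Int-GARCH(1,1,1) model, if $C_2<1$ at an interior point $\theta_0$ of a compact $\Theta$, then $\hat\theta_T$ is consistent and asymptotically normal.
\end{corollary}

On the boundary the limit is in general not normal. The same proof gives it, in the form known for point-valued GARCH from \cite{FZ07}.

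\begin{corollary}\label{cor:cone}
Under the assumptions of Theorem \ref{thm:mle}, suppose that $\Theta-\theta_0$ coincides near $0$ with a closed convex cone $K$. Then $\sqrt T(\hat\theta_T-\theta_0)\toD\Pi Z$, where $Z\sim N(0,I^{-1}(\theta_0))$ and $\Pi$ is the projection onto $K$ in the norm $\|u\|=(u^\top I(\theta_0)u)^{1/2}$.
\end{corollary}

\section{Conclusion}\label{sec:conclude}
The asymptotics of the Int-GARCH likelihood rest on two facts. The error in the fitted scale is the parameter error applied to an invertible filter of the true regressors. The second divided difference of $-\ell_t$ at the true scale has a positive conditional mean and is bounded in terms of the current errors alone. Neither fact is local, so consistency, the rate and the limit law follow from the same formula. Like the original theorem, ours treats $k$ as given and does not account for the variability of an estimated $k$.

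\section{Appendix}
\subsection{Proof of Theorem \ref{thm:mean}}
\begin{proof}
The factors of each product in (\ref{series}) belong to distinct times, so the series has mean $\mu\sum_nC_1^n$. When this is finite, $\E\lambda_t=0$ and $\E\delta_t=k\E h_t$. For any solution, repeated substitution writes $h_t$ as the terms $n<N$ of the series plus a nonnegative remainder with mean at most $C_1^N\sup_{s\le t-N}\E h_s$. So the solution dominates the series. Bounded means in the remote past then force $C_1<1$, and the remainder tends to $0$ in mean.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}
\begin{proof}
Here $h_t=\mu\sum_{n\ge0}P_n$ with $P_n=x_{t-1}\cdots x_{t-n}$, and $\E(P_iP_j)=C_2^{\min(i,j)}C_1^{|i-j|}$. Indexing the pairs by $n=\min(i,j)$ and $d=i-j$ gives
\[
 \E(h_t^2)=\mu^2\sum_{n\ge0}C_2^n\ \sum_{d\in\mathbb Z}C_1^{|d|}.
\]
Since $C_1^2\le C_2$, this is finite exactly when $C_2<1$, and then has the stated value. The equivalence with weak stationarity and the variance follow from $\E\lambda_t^2=\E h_t^2$ and $\E\delta_t^2=(k+k^2)\E h_t^2$.

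The centers are martingale differences, so for $s\ge1$ we have $\Cov(r_t,r_{t+s})=k\Cov(\delta_t,h_{t+s})$, which is the first formula. Each use of $h_{j+1}=\mu+x_jh_j$ with $j>t$ contributes a factor $C_1$. Hence
\[
 \Cov(\delta_t,h_{t+s})=C_1^{s-1}\Cov(\eta_th_t,x_th_t),
\]
and $\E(\eta_tx_t)=k(C_1+\beta_1)$ gives the second formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}\label{sec:mainproof}
\begin{proof}
Write $I=I(\theta_0)$ and $\mu_*=\min_\Theta\mu>0$. By Theorem \ref{thm:mean}, $h_t$ is a fixed function of the past errors, and $\sum\gamma_i<1$ at $\theta_0$. By Lemma \ref{lem:start} below, we may assume that $\sum\gamma_i\le1-\kappa$ throughout $\Theta$, so that (\ref{filter}) applies.

\medskip\noindent\emph{Step 1: the identity.}
Let
\[
 z_t=(1,|\lambda_{t-1}|,\dots,|\lambda_{t-p}|,\delta_{t-1},\dots,\delta_{t-q},h_{t-1},\dots,h_{t-w})^\top .
\]
This vector is square-integrable and $\F_{t-1}$-measurable, and $h_t=\theta_0^\top z_t$. Subtracting the two recursions gives $G_\theta(L)\{h_t(\theta)-h_t\}=(\theta-\theta_0)^\top z_t$, that is,
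\begin{equation}\label{secant}
 h_t(\theta)-h_t=(\theta-\theta_0)^\top W_t(\theta),\qquad
 W_t(\theta)=G_\theta(L)^{-1}z_t=\sum_{j\ge0}c_j(\theta)z_{t-j}.
\end{equation}
Next let $\xi_t=\epsilon_t^2+\eta_t-k-1$, which has mean $0$ and variance $k+2$. For $y>0$ and $v=1-h_t/y$,
\[
 \ell_t(y)-\ell_t(h_t)=\xi_tv-\tfrac12\epsilon_t^2v^2-(k+1)\{\log(y/h_t)-v\}.
\]
Substituting $v=\frac{y-h_t}{h_t}-\frac{(y-h_t)^2}{h_ty}$ in the first term and $\log(y/h_t)-v=\int_{h_t}^y\frac{y-x}{xy}\,dx$ in the last, we get
\begin{align}
 \ell_t(y)-\ell_t(h_t)&=\frac{\xi_t}{h_t}(y-h_t)-g_t(y)(y-h_t)^2,\label{scalar}\\
 g_t(y)&=\frac{\xi_t}{h_ty}+\frac{\epsilon_t^2}{2y^2}+\frac{k+1}{y}\int_0^1\frac{(1-s)\,ds}{(1-s)h_t+sy}.\label{g}
\end{align}
Put $y=h_t(\theta)$, use (\ref{secant}), and sum over $t$. With $u=\sqrt T(\theta-\theta_0)$, for every $\theta\in\Theta$,
\begin{equation}\label{identity}
 \LL_T(\theta)-\LL_T(\theta_0)=u^\top S_T(\theta)-u^\top Q_T(\theta)u+R_T(\theta),
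\end{equation}
where
\[
 S_T(\theta)=\frac1{\sqrt T}\sum_{t=1}^T\frac{\xi_t}{h_t}W_t(\theta),\qquad
 Q_T(\theta)=\frac1T\sum_{t=1}^Tg_t(h_t(\theta))\,W_t(\theta)W_t(\theta)^\top ,
\]
and $R_T(\theta)$ is the increment of $\LL_T-\sum_{t=1}^Tl_t$ from $\theta_0$ to $\theta$. By Lemma \ref{lem:start}, $R_T$ almost surely converges uniformly to a continuous function vanishing at $\theta_0$.

\medskip\noindent\emph{Step 2: the linear term.}
We have $S_T(\theta)=\sum_jc_j(\theta)M_{T,j}$, where $M_{T,j}=T^{-1/2}\sum_{t=1}^T\xi_tz_{t-j}/h_t$ does not involve $\theta$. Martingale differences are orthogonal, so $\E|M_{T,j}|^2\le(k+2)\E|z_0|^2/\mu_*^2$. Hence $V_T=\sum_j\rho^{j/2}|M_{T,j}|$ has bounded mean, and
\begin{equation}\label{S}
 |S_T(\theta)|\le V_T,\qquad
 |S_T(\theta)-S_T(\theta_0)|\le V_T\sup_j\rho^{-j/2}|c_j(\theta)-c_j(\theta_0)|.
\end{equation}
The supremum tends to $0$ as $\theta\to\theta_0$, since its $j$th term is continuous and at most $2\rho^{j/2}$.

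\medskip\noindent\emph{Step 3: the quadratic term.}
For $y\ge\mu_*$, (\ref{g}) gives $|g_t(y)|\le(|\xi_t|+\epsilon_t^2+k+1)/\mu_*^2$, a bound that is integrable and independent of $\F_{t-1}$. Also $|W_t(\theta)|\le\sum_j\rho^j|z_{t-j}|$, which is square-integrable and $\F_{t-1}$-measurable. By the uniform ergodic theorem, $Q_T$ almost surely converges uniformly to the continuous function
\[
 Q(\theta)=\E\left[\bar g_t(\theta)W_t(\theta)W_t(\theta)^\top\right],\qquad
 \bar g_t(\theta)=\E[g_t(h_t(\theta))\mid\F_{t-1}].
\]
Conditioning removes the first term of (\ref{g}) and leaves two positive terms. Thus $\bar g_t(\theta)>0$, and $\bar g_t(\theta_0)=(k+2)/(2h_t^2)$. By Lemma \ref{lem:fisher}, $Q(\theta_0)=I/2$. Since $G_\theta(L)$ is invertible, for every vector $b$,
\begin{equation}\label{kernel}
 b^\top Q(\theta)b=0\iff b^\top W_t(\theta)=0\text{ a.s.\ for all }t\iff b^\top z_t=0\text{ a.s.\ for all }t.
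\end{equation}
The last condition does not involve $\theta$. So every $Q(\theta)$ is positive definite, because $Q(\theta_0)$ is. By compactness there is $c>0$ such that, almost surely for all large $T$, $b^\top Q_T(\theta)b\ge c|b|^2$ for all $b$ and all $\theta\in\Theta$.

\medskip\noindent\emph{Step 4: proof of (i).}
Let $\hat u=\sqrt T(\hat\theta_T-\theta_0)$. The left side of (\ref{identity}) is nonnegative at $\hat\theta_T$, so for large $T$
\[
 c|\hat u|^2\le V_T|\hat u|+\sup_\Theta|R_T|.
\]
Both $V_T$ and $\sup_\Theta|R_T|$ are $O_P(1)$. Therefore $\hat u=O_P(1)$.

\medskip\noindent\emph{Step 5: proof of (ii).}
The summands of $S_T(\theta_0)$ are stationary ergodic martingale differences with covariance matrix $2Q(\theta_0)=I$. Hence $Z_T=I^{-1}S_T(\theta_0)\toD N(0,I^{-1})$. Write $\|u\|^2=u^\top Iu$. For any random $u=O_P(1)$ with $\theta_0+u/\sqrt T\in\Theta$, Steps 1--3 give
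\begin{equation}\label{square}
\begin{split}
 \LL_T(\theta_0+u/\sqrt T)-\LL_T(\theta_0)&=u^\top S_T(\theta_0)-\tfrac12\|u\|^2+o_P(1)\\
 &=\tfrac12\|Z_T\|^2-\tfrac12\|u-Z_T\|^2+o_P(1).
\end{split}
\end{equation}
As $\theta_0$ is interior, $u=Z_T$ is admissible with probability tending to one. The likelihood at $u=\hat u$ is at least as large, so $\|\hat u-Z_T\|^2=o_P(1)$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:ident}}
\begin{proof}
By Lemma \ref{lem:fisher} and (\ref{kernel}), $I(\theta_0)$ is singular exactly when $b^\top z_t=0$ a.s.\ for some $b\ne0$. In that case $h_t=(\theta_0+sb)^\top z_t$ for all $s$, which gives the segment. Write
\[
 b^\top z_t=b_0+a(L)|\lambda_t|+e(L)\delta_t+f(L)h_t,
\]
where the polynomials $a,e,f$ vanish at $0$ and have degrees at most $p,q,w$. Then
\[
 G(L)\,b^\top z_t=G(1)b_0+f(1)\mu+(Ga+fA)(L)|\lambda_t|+(Ge+fB)(L)\delta_t .
\]
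Each pair $(|\lambda_s|,\delta_s)$ has a conditional density given the past, so finitely many pairs have a joint density. Hence $b^\top z_t=0$ a.s.\ if and only if
\[
 Ga=-fA,\qquad Ge=-fB,\qquad G(1)b_0=-f(1)\mu .
\]
If $A,B,G$ have no common root, these equations force $G$ to divide $f$. Since $\deg f\le w=\deg G$, $f(0)=0$ and $G(0)=1$, we get $f=0$ and then $b=0$. If they have a common root, they have a nonconstant real common factor $D$. Then $a=zA/D$, $e=zB/D$, $f=-zG/D$ and $b_0=-f(1)\mu/G(1)$ give a nonzero solution.

Finally, if $p=1$ or $q=1$, the only candidate for a common root is $0$, and $G(0)=1$. If $w\le1$, any root of $G$ is positive, and $A$ is positive there.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:111} and \ref{cor:cone}}
\begin{proof}
For Corollary \ref{cor:111}, Theorems \ref{thm:mean}, \ref{thm:var} and \ref{thm:ident} supply the hypotheses of Theorem \ref{thm:mle}. For Corollary \ref{cor:cone}, with probability tending to one $\hat u\in K$ and $u=\Pi Z_T$ is admissible in (\ref{square}). Convexity of $K$ and comparison of the two likelihoods give
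\[
 \|\hat u-\Pi Z_T\|^2\le\|\hat u-Z_T\|^2-\|\Pi Z_T-Z_T\|^2\le o_P(1).
\]
The result follows because $\Pi$ is continuous.
\end{proof}

\subsection{Lemmas}
In both lemmas $\{h_t\}$ is as in Theorem \ref{thm:mle}. Invertibility of $I(\theta_0)$ is not used.

\begin{lem}\label{lem:start}
Let $\Theta$ be compact and $\Theta_\kappa=\{\theta\in\Theta:\sum\gamma_i\le1-\kappa\}$. For all small $\kappa>0$, the sets $\Theta_\kappa$ and $\Theta$ agree near $\theta_0$, and almost surely:\\
(i) $\sum_{t\ge1}\sup_{\Theta_\kappa}|\ell_t(\tilde h_t(\theta))-l_t(\theta)|<\infty$;\\
(ii) $\hat\theta_T\in\Theta_\kappa$ for all large $T$.
\end{lem}
\begin{proof}
The sets agree near $\theta_0$ because $\sum\gamma_i\le C_1<1$ at $\theta_0$.

(i) The differences $d_t=\tilde h_t(\theta)-h_t(\theta)$ are continuous on $\Theta_\kappa$ and satisfy $d_t=\sum\gamma_id_{t-i}$ for $t>m$. By Section \ref{sec:prelim}, $\sup_{\Theta_\kappa}|d_t|\le D\rho^t$ for a finite random $D$. On $[\mu_*,\infty)$ the function $\ell_t$ has Lipschitz constant $N_t=(k+1)/\mu_*+\lambda_t^2/\mu_*^3+\delta_t/\mu_*^2$, and $\sum_t\rho^tN_t$ has finite mean.

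(ii) If $\sum\gamma_i>1-\kappa$, induction on $n$ gives $\tilde h_t(\theta)\ge\mu_*\sum_{j=0}^n(1-\kappa)^j$ for $t>nw$. Since $\ell_t(y)\le-(k+1)\log y$,
\[
 \limsup_{T\to\infty}\ \sup_{\Theta\setminus\Theta_\kappa}\LL_T(\theta)/T\le-(k+1)\log(\mu_*/\kappa).
\]
By (i) and the ergodic theorem, $\LL_T(\theta_0)/T$ tends to the finite constant $\E\ell_t(h_t)$, which exceeds this bound when $\kappa$ is small.
\end{proof}

\begin{lem}\label{lem:fisher}
$I(\theta_0)=(k+2)\,\E\left[h_t^{-2}W_t(\theta_0)W_t(\theta_0)^\top\right]$.
\end{lem}
\begin{proof}
The bound (\ref{filter}) holds for complex $\gamma_i$ near the true values. By Cauchy's estimates, the first and second derivatives of $c_j$ are $O(\rho^j)$ uniformly near $\theta_0$. So $h_t(\theta)$ can be differentiated twice term by term, and $\nabla^2h_t(\theta_0)$ is integrable and $\F_{t-1}$-measurable. By (\ref{secant}), $\nabla h_t(\theta_0)=W_t(\theta_0)$. The chain rule gives
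\[
 -\nabla^2l_t(\theta_0)=\frac{3\epsilon_t^2+2\eta_t-k-1}{h_t^2}\,W_t(\theta_0)W_t(\theta_0)^\top-\frac{\xi_t}{h_t}\nabla^2h_t(\theta_0).
\]
The two numerators are independent of $\F_{t-1}$ and have means $k+2$ and $0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHK03} I. Berkes, L. Horv\'ath and P. Kokoszka (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.
\bibitem{Billingsley61} P. Billingsley (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
\bibitem{Bollerslev86} T. Bollerslev (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\bibitem{DK97} F. C. Drost and C. A. J. Klaassen (1997). Efficient estimation in semiparametric GARCH models. \emph{J. Econometrics} 81, 193--221.
\bibitem{Engle82} R. F. Engle (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
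\bibitem{FZ04} C. Francq and J.-M. Zako\"ian (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\bibitem{FZ07} C. Francq and J.-M. Zako\"ian (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \emph{Stochastic Process. Appl.} 117, 1265--1284.
\bibitem{FV26} J. F. Frederiksen and F. Vilandt (2026). Two-Slope A-GARCH: quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.
\bibitem{HT99} C. He and T. Ter\"asvirta (1999). Properties of moments of a family of GARCH processes. \emph{J. Econometrics} 92, 173--192.
\bibitem{Kreiss87} J.-P. Kreiss (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\bibitem{Nelson90} D. B. Nelson (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.
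\bibitem{Pollard85} D. Pollard (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.
\bibitem{Rao62} R. Ranga Rao (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\bibitem{SM06} D. Straumann and T. Mikosch (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34, 2449--2495.
\bibitem{Sun19} Y. Sun, G. Lian, Z. Lu, J. Loveland and I. Blackhurst (2019). An interval-valued GARCH model for range-measured return processes. arXiv:1901.02947. Our numbering and comments refer to this version. See also, by the same authors, Modeling the variance of return intervals toward volatility prediction, \emph{J. Time Series Anal.} 41, 492--519.
\end{thebibliography}

\end{document}
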